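\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\ul}{\underline{u}}

\title{Condition-Based Production as Lifetime Prediction:\\ Pacing Policies and the Price of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem Definition:} A system wears through use and is maintained at a fixed time $T$. Its production rate can be adjusted as condition data arrive. We ask how much revenue must be lost against a clairvoyant who knows the system's life, and how much of that loss comes from having to learn the production-deterioration relation.
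\textbf{Methodology/Results:} We assume that production affects wear and information only through cumulative usage. We also assume that the clairvoyant's rate is below capacity and that revenue is smooth there, with negative second derivative in usage. For arbitrary deterioration and monitoring, we prove on every such sample path that production control is equivalent to forecasting remaining useful life: lost revenue corresponds to the integrated, truncated squared log error of the forecast. We then take L\'evy deterioration with exponential moments and a failure level proportional to $T$. An Oracle that knows the deterioration law loses $(K+o(1))\log T$, with $K$ explicit. If an exponential-family parameter such as the Poisson base rate is unknown, every policy asymptotically loses at least twice as much, on average under any prior density. A single policy loses at most $(2K+o(1))\log T$ without knowing the deterioration law, the deterioration function, or the revenue function. It requires that the deterioration function be smooth with positive slope at the operating point, and that alternating between rates offer no gain there.
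\textbf{Managerial Implications:} Under these conditions, usage should be paced at predicted remaining life divided by time to maintenance, and forecasts should be judged by relative error. To leading order, learning the whole production-deterioration relation costs no more than learning one base rate.
\end{abstract}

\section{Introduction}

Maintenance of large production equipment is usually booked long in advance, and the equipment wears faster when it is worked harder. Between two maintenance moments, the production rate is then the main instrument of a decision maker (DM) who receives condition data. Running too hard ends in an early breakdown, and running too gently leaves useful life unused. Adjusting the rate to the observed condition is known as condition-based production (uit het Broek et al.\ 2020).

Drent et al.\ (2024) analyze this problem when deterioration is a Poisson process whose intensity is a base rate times a known function of the production rate. For a known base rate they study the structure of the optimal policy. For an unknown base rate they propose a Bayesian heuristic, and find by simulation that it comes close to an Oracle that knows the rate. Their work leaves three questions open. How much must \emph{any} policy lose by having to learn? What happens when the whole production-deterioration relation is unknown, and not only its scale? And what can be said beyond a particular deterioration model, when condition data reach the DM as forecasts of remaining useful life?

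Our answers start from one observation. If age is measured in usage instead of time, the DM influences neither the life of the system nor what is known about it at a given age. She only decides how to spread the available time over that life. Every rate she chooses is then an implicit forecast, since it is the right rate precisely if it would exhaust the system at the maintenance moment. We show that the errors of these forecasts determine her loss against a clairvoyant.

We make three contributions. All concern the regime in which the clairvoyant runs below capacity, at a rate where revenue is smooth and has negative second derivative in usage.
\begin{enumerate}
\item We prove a pathwise equivalence between production control and lifetime prediction (Theorem~\ref{thm:path}). It needs no Markov property, monotonicity, or parametric model. Suppose that the clairvoyant's rate lies in a given compact range within this regime. Then pacing on the median remaining life has a loss within a constant factor of optimal, for every deterioration process and every sensor. Pacing on a best forecast is asymptotically optimal when large forecast errors are negligible (Theorem~\ref{thm:opt}).
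\item We determine the price of learning for light-tailed L\'evy deterioration, as the horizon $T$ and the failure level grow proportionally (Theorem~\ref{thm:two}). This covers Poisson, gamma, inverse Gaussian, and Wiener processes. To leading order the Oracle loses $K\log T$, and pacing on a straight-line extrapolation loses at most $2K\log T$. In an exponential family, no policy improves the constant $2K$ on a parameter set of positive measure.
\item We construct a policy that also achieves $2K$ knowing only the failure level, the horizon, and the maximum production rate (Theorem~\ref{thm:free}). It requires a locally smooth deterioration function with positive slope, and that a steady rate be optimal near the operating point.
\end{enumerate}

Section~\ref{sec:lit} discusses related work and \S\ref{sec:model} sets up the model. The equivalence is developed in \S\ref{sec:gen}, learning is treated in \S\ref{sec:learn}, and \S\ref{sec:end} concludes. The proofs are in Appendix~\ref{app}.

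\section{Literature Review}\label{sec:lit}

Our work relates to condition-based production, prognostics, revenue management, and sequential estimation.

The closest paper is Drent et al.\ (2024), whose model and Oracle benchmark we build on. Before them, uit het Broek et al.\ (2020) treated deterministic deterioration analytically and stochastic deterioration numerically. Sun et al.\ (2023) take a robust optimization approach. For replacement decisions, Moradi et al.\ (2026) show that the cost rate of an estimated Oracle policy approaches that of the Oracle as the failure level grows. We know of no earlier bound on the regret of learning in condition-based production.

In prognostics, Saxena et al.\ (2010) propose accuracy metrics for remaining-life forecasts, including relative ones. Kamariotis et al.\ (2024) evaluate forecasts by the cost of the replacement and ordering decisions that they induce. We derive a metric from the production problem and show that it also bounds the performance of all other policies. Our formulation is a finite-horizon relative of the problem of depleting a stock of unknown size (Loury 1978).

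As Drent et al.\ (2024) note, the Poisson model resembles the pricing problem of Gallego and van Ryzin (1994). Pacing is the analogue of re-solving in that problem. With known demand, Jasin (2014) proves that re-solving has an $O(\log T)$ gap to the fluid bound. Wang and Wang (2022) show that this order is tight and that re-solving is within a constant of optimal. The order of our Oracle loss is therefore to be expected, and we borrow their fourth-moment stopping argument. With unknown demand, worst-case regret is of order at least $\sqrt T$ (Besbes and Zeevi 2009, Wang et al.\ 2014), and polylogarithmic regret is known for well-separated parametric families (Chen et al.\ 2021). In our regime the DM needs to find a root, not a maximum, which is why a nonparametric logarithmic bound is possible.

For root finding we use the scheme of Robbins and Monro (1951). Lai and Robbins (1979) determined its logarithmic cumulative cost and showed how to adapt to an unknown slope. Our setting adds a hard life constraint and calls for a bound in expectation. The learning half of our lower bound is in the spirit of Rissanen (1984). Finally, Lemma~\ref{lem:id} is a continuous form of the compensated coupling of Vera and Banerjee (2021), and it is related to the hazard-rate identities of Efron and Johnstone (1990).

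\section{Problem Formulation}\label{sec:model}

A new system is installed at time $0$ and maintained at time $T$. The DM chooses production rates in $\mathscr S=[0,\bar s]$. At rate $s$ the system earns revenue at rate $r(s)$ and accumulates \emph{usage} at rate $f(s)$.

\begin{assumption}\label{as:1}
The revenue function $r$ and the deterioration function $f$ are continuous and nondecreasing, $r(0)=f(0)=0$, and $f(s)>0$ for $s>0$.
\end{assumption}

Information is described by a right-continuous filtration $(\G_a)_{a\ge0}$ indexed by usage: after $a$ units of usage the DM knows $\G_a$. The system fails, and earns nothing further, when usage reaches its \emph{life} $L$. This is a positive stopping time with $\E L<\infty$. Noisy sensors, random failure levels, and unknown parameters with a prior are all allowed. In Drent et al.\ (2024), $(\G_a)$ is generated by a Poisson process with fixed or random base rate $\lambda$, and $L$ is the position of its $\xi$th jump.

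Let $\bar u=f(\bar s)$. The best revenue rate at usage rate $u$ is
\[
R(u)=\max\Big\{\int r\,dP:\ P\text{ a probability measure on }\mathscr S,\ \int f\,dP\le u\Big\}.
\]
This function is continuous, concave, and nondecreasing. It vanishes at $0$ and is constant on $[\bar u,\infty)$. We allow the DM to share time between rates, so that she chooses $u\in[0,\bar u]$ and earns $R(u)$. If $f$ is invertible and $r\circ f^{-1}$ is concave, then $R=r\circ f^{-1}$ on $[0,\bar u]$ and no sharing is needed.

We describe a policy by the time $v_a=1/u_a$ that it spends per unit of usage. Formally, a \emph{policy} is a progressively measurable process $v$ with $\int_0^Lv_a\,da\le T$. It takes values in $[1/\bar u,\infty)$ until production is ended and equals zero afterwards. Pauses yield neither revenue nor information, so they can be moved to the end of the horizon. The time to maintenance is $t_a=T-\int_0^av_{a'}\,da'$. The revenue is $\int_0^L\phi(v_a)\,da$, where $\phi(v)=vR(1/v)$ and $\phi(0)=0$.

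Put $U=L/T$. By Jensen's inequality no schedule earns more than $TR(U)$. A \emph{clairvoyant} who knows $L$ earns this amount with the constant usage rate $\min\{U,\bar u\}$. The \emph{loss} of a policy is therefore
\[
\Ls=TR(U)-\text{revenue}\in[0,TR(\bar u)],
\]
and $\Ls^*$ denotes the infimum of $\E\Ls$ over all policies.

\begin{definition}[Regular rate]
A usage rate $u\in(0,\bar u)$ is \emph{regular} if $R$ is twice continuously differentiable with $R''<0$ near $u$. For such $u$ we put $\kappa(u)=-uR''(u)/2$.
\end{definition}

\begin{remark}[Bang-bang regime]
Under the bang-bang condition of Drent et al.\ (2024), $R$ is linear on $[0,\bar u]$. Full production then earns $R(\bar u)\min\{T,L/\bar u\}=TR(U)$ on every path, so learning cannot raise revenue. Their test bed uses $r(s)=s^\nu$ and $f(s)=s^\gamma$. This is the bang-bang case if $\nu\ge\gamma$. If $\nu<\gamma$, every rate in $(0,\bar u)$ is regular.
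\end{remark}

\begin{remark}[Maintenance costs]\label{rem:cost}
We state our results for revenue. If the maintenance cost at time $T$ ranges over an interval of length $\Delta$, then profit differences and revenue differences agree to within $\Delta$. The leading constants of \S\ref{sec:learn} thus apply to profits whenever $\Delta=o(\log T)$. In the Poisson model with preventive cost $c_p$ and corrective cost $c_u\ge c_p$, they apply however large these costs are. Indeed, every policy pays at least $c_p$. A policy designed for failure level $\xi-1$, and shut down on reaching it, pays exactly $c_p$. Lowering the level by one changes the clairvoyant's expected revenue by $O(1)$, by Lemma~\ref{lem:levy}(d).
\end{remark}

\section{Arbitrary Deterioration: Analytical Results}\label{sec:gen}

We first relate policies to forecasts on a single sample path and then take expectations. Throughout this section we fix a compact interval $I$ of regular rates and a \emph{floor} $\ul$ with $0<\ul<\min I$. Projection onto an interval $J$ is written $\Pi_J$.

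\subsection{Policies and Forecasts}

A \emph{forecast} is a progressively measurable process $m_a\in(0,\infty]$, read as a prediction of the remaining life $L-a$. Its log error is $e_a=\log\big(m_a/(L-a)\big)$. We define
\[
S_\epsilon(m)=\int_0^L\min\{e_a^2,\epsilon^2\}\,da,\qquad
M_\epsilon(m)=\int_0^L\mathbf 1\{|e_a|>\epsilon\}\,da,
\]
and call $S(m)=S_1(m)$ the \emph{score} of $m$.

Every policy has an \emph{implied forecast} $m_a=t_a/v_a$, set to $\infty$ if $t_av_a=0$. This is the further usage that its current rate would accumulate by time $T$. Conversely, every forecast yields a policy.

\begin{definition}[Pacing]
\emph{Pacing on $m$} is the policy that uses the usage rate $u_a=\Pi_{[\ul,\bar u]}(m_a/t_a)$ until failure or time $T$.
\end{definition}

Pacing is well defined because the right side of $\dot t_a=-\Pi_{[1/\bar u,1/\ul]}(t_a/m_a)$ is bounded, continuous, and nonincreasing in $t_a$.

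\begin{theorem}\label{thm:path}
Let Assumption~\ref{as:1} hold and let $\eta\in(0,1)$. There are $\epsilon_0\in(0,1)$ and $C<\infty$, depending only on $R$, $I$, $\ul$, and $\eta$, such that the following holds for all $\epsilon\in(0,\epsilon_0]$ on every sample path with $U\in I$.
\begin{enumerate}[label=(\roman*)]
\item Every policy, with implied forecast $m$, has $\Ls\ge(1-\eta)\,\kappa(U)\,S_\epsilon(m)$.
\item For every forecast $m$, pacing on $m$ has $\Ls\le(1+\eta)\,\kappa(U)\,S_\epsilon(m)+C\,M_\epsilon(m)$.
\end{enumerate}
\end{theorem}

The constants involve neither $T$ nor the law of deterioration. Each wrong rate changes the ideal rate for the rest of the horizon, so one might expect errors to compound. They do not, because the ideal rate can drift appreciably only during a final stretch of life whose length is at most proportional to the loss itself.

\subsection{The Optimal Loss}

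Let $S^*=\inf_m\E S(m)$ be the best expected score. It describes the deterioration process and the sensors, and does not involve $r$ or $T$. Let $\omega=\E[(T+L)\mathbf 1\{U\notin I\}]$.

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}[label=(\roman*)]
\item Let $\Ls^{\rm med}$ be the loss of pacing on the conditional median of $L-a$ given $\G_a$. There are $c,C>0$, depending only on $R$, $I$, and $\ul$, such that
\[
cS^*-\omega\ \le\ \Ls^*\ \le\ \E\Ls^{\rm med}\ \le\ C(S^*+\omega).
\]
\item Consider a sequence of systems with the same $R$, $I$, and $\ul$, and with $S^*>0$ and $\omega=o(S^*)$. Suppose that forecasts $m$ satisfy $\E S(m)\sim S^*$, and $\E M_\epsilon(m)=o(S^*)$ for every $\epsilon>0$. Then the loss $\Ls^m$ of pacing on $m$ satisfies
\[
\Ls^*\ \sim\ \E\Ls^m\ \sim\ \E\big[\kappa(U)S(m);\,U\in I\big].
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:opt} separates prognostics from control. Under its conditions, the DM need not solve a dynamic program over beliefs. She can select a forecast by its score and pace production on it. The score counts a given relative error equally at every age, so accuracy early in life matters as much as accuracy near failure.

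\section{Unit-to-Unit Variability: The Price of Learning}\label{sec:learn}

We now turn to the standard deterioration models. We first keep $f$ known and then drop that assumption.

\begin{assumption}\label{as:2}
Deterioration after usage $a$ is $Y_a$, where $Y$ is a L\'evy process with $Y_0=0$, $\mu=\E Y_1>0$, $\sigma^2=\operatorname{Var}Y_1>0$, and $\E e^{c|Y_1|}<\infty$ for some $c>0$. The life is $L=\inf\{a:Y_a\ge\xi\}$. The DM observes $Y$ and may randomize independently. Limits are taken as $T\to\infty$ through the integers, with $\xi/T\to b_0\in(0,\infty)$ and with $r$, $f$, and $Y$ fixed.
\end{assumption}

The clairvoyant's rate $U$ then concentrates at $u^*=b_0/\mu$. If $u^*$ is regular, we put
\[
K=\kappa(u^*)\,\frac{\sigma^2}{\mu^2}=\frac{u^*|R''(u^*)|\,\sigma^2}{2\mu^2}.
\]
For a fixed law, $\Ls^*$ is the loss of an Oracle that knows this law. The regret of a policy against the Oracle is $\E\Ls-\Ls^*$.

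\subsection{Learning the Deterioration Law}

A DM who does not know the law can extend the line through the origin and $(a,Y_a)$ until it meets the failure level. This gives the forecast
\begin{equation}\label{eq:extra}
m_a=a\,\frac{\xi-Y_a}{Y_a}\qquad(m_a=\infty\text{ if }Y_a\le0).
\end{equation}

For the lower bound we let a single parameter be unknown. Put $\Psi(\theta)=\log\E e^{\theta Y_1}$, and let $\Theta$ be an open interval on which $\Psi$ is finite and $\Psi'>0$. Let $\P_\theta$ be the law with density $\exp(\theta Y_a-a\Psi(\theta))$ on $\G_a$. Under $\P_\theta$, $Y$ is a L\'evy process with $\mu_\theta=\Psi'(\theta)$ and $\sigma_\theta^2=\Psi''(\theta)$. Examples are an unknown Poisson base rate, gamma scale, inverse Gaussian mean, or Wiener drift. We call $\theta$ regular if $b_0/\mu_\theta$ is regular. We write $K_\theta$ for the corresponding constant, and set $K_\theta=0$ for all other $\theta$.

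\begin{theorem}\label{thm:two}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let pacing use any fixed floor $0<\ul<\min\{u^*,\bar u\}$.
\begin{enumerate}[label=(\roman*)]
\item If $u^*$ is regular, then $\Ls^*=(K+o(1))\log T$. Pacing on $m_a=(\xi-Y_a)/\mu$ attains this loss.
\item Pacing on \eqref{eq:extra} has $\E\Ls\le(2K+o(1))\log T$ if $u^*$ is regular, and $\E\Ls=O(1)$ if $u^*>\bar u$.
\item For every sequence of policies that do not depend on $\theta$, and every probability density $\pi$ on $\Theta$,
\[
\liminf_{T\to\infty}\frac1{\log T}\int\E_\theta[\Ls]\,\pi(\theta)\,d\theta\ \ge\ 2\int K_\theta\,\pi(\theta)\,d\theta .
\]
Moreover, $\limsup_{T\to\infty}\E_\theta[\Ls]/\log T\ge2K_\theta$ for almost every $\theta$.
\end{enumerate}
\end{theorem}

The factor two is easiest to see for Poisson shocks. After $x$ shocks, the randomness of the remaining shocks gives a squared relative forecast error of about $1/(\xi-x)$. Estimating the base rate adds about $1/x$. The Oracle faces only the first term, which matters late in life. A learner also faces the second, which matters early in life. Both sum to about $\log\xi$.

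\begin{corollary}\label{cor:bayes}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let the prior density $\pi$ be supported on a compact interval of regular parameters. The smallest Bayes regret against the Oracle is $\big(\int K_\theta\,\pi(\theta)\,d\theta+o(1)\big)\log T$. It is attained by pacing on \eqref{eq:extra} with a sufficiently low fixed floor.

For Poisson deterioration with $r(s)=s^\nu$, $f(s)=s^\gamma$, and $\alpha=\nu/\gamma\in(0,1)$, this regret is a fraction
\[
(1+o(1))\,\frac{\alpha(1-\alpha)}2\cdot\frac{\log\xi}{\xi}
\]
of the Oracle's expected revenue.
\end{corollary}

The last expression does not depend on the prior. Its coefficient is at most $1/8$ and vanishes as the bang-bang regime is approached, in line with the small regrets that Drent et al.\ (2024) observe. Their Gamma prior is not compactly supported, however. The lower bound (iii) applies to it, and our upper bounds apply to individual realized base rates. We do not prove that the upper bounds can be averaged over that entire prior.

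\subsection{Learning the Entire Production-Deterioration Relation}

If $f$ is unknown, the DM cannot even measure usage, and what she learns depends on the rates she tries. We show that this costs nothing further to leading order.

\begin{assumption}\label{as:3}
The rate $u^*$ is regular, and $u^*=f(s^*)$ for some $s^*\in(0,\bar s)$. Near $s^*$, the function $f$ is twice continuously differentiable, $f'>0$, and $r=R\circ f$.
\end{assumption}

The last condition says that alternating between rates offers no gain near $s^*$. Assumption~\ref{as:3} holds, for instance, for power functions with $\nu<\gamma$ and $u^*<\bar u$.

The policy changes its rate only at integer times. Let $b=\xi/T$ be the target deterioration per period. Let $s_j$ and $W_j$ be the rate and the deterioration in period $j$, and let $y_j=\sum_{i\le j}(W_i-b)$ be the \emph{excess}. For an integer $N\ge2$, procedure $\mathcal P(N)$ has three stages.
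\begin{enumerate}
\item \textbf{Pilot.} For $i=1,\dots,N$, produce at rate $i\bar s/N$ for $N^5$ periods, and let $\hat g_i$ be the average deterioration per period. Put $\hat g_0=0$. For the first $i$ with $\hat g_i\ge b$, set
\[
J=\big[(i-2)\bar s/N,\,(i+1)\bar s/N\big]\cap\mathscr S,\qquad
\beta=(1-N^{-1/2})(\hat g_i-\hat g_{i-1})N/\bar s .
\]
If there is no such $i$, set $J=\mathscr S$ and $\beta=1$.
\item \textbf{Search.} If $T'$ periods remain, this stage lasts $\lfloor T'/2\rfloor$ periods. Start at the midpoint of $J$. After the $j$th period of the stage, with deterioration $W$, replace the rate $s$ by $\Pi_J\big(s-\frac{W-b}{\beta(j+1)}\big)$. Call the final value $\hat s$.
\item \textbf{Landing.} With $\ell$ periods to go and excess $y$, produce at rate $\Pi_J\big(\hat s-\frac{y}{\beta\ell}\big)$.
\end{enumerate}

A pilot that is short enough to be harmless is occasionally wrong, so we monitor it. Put
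\[
N_1=\lceil(\log T)^{1/7}\rceil,\qquad N_2=\lceil\log^2T\rceil,\qquad \Gamma=\log^5T,\qquad n_j=\min\{j,T-j+1\}.
\]
The \emph{model-free policy} runs $\mathcal P(N_1)$. It raises an alarm before period $j$ if $|y_{j-1}|>\Gamma\sqrt{n_j}$, or if the proposed rate satisfies $|s_j-s_i|>\Gamma(n_i^{-1/2}+n_j^{-1/2})$ for some $i<j$. At the first alarm it discards the proposal and starts $\mathcal P(N_2)$, without further monitoring. Production ends at failure or at time $T$. The only inputs are $\xi$, $T$, and $\bar s$.

\begin{theorem}\label{thm:free}
For all $r$, $f$, and $Y$ that satisfy Assumptions~\ref{as:1}--\ref{as:3}, the model-free policy has $\E\Ls\le(2K+o(1))\log T$. Its regret against the Oracle is therefore at most $(K+o(1))\log T$.
\end{theorem}

By Theorem~\ref{thm:two}(iii), this constant cannot be lowered on a set of parameters $\theta$ of positive measure, even by a DM who is told $r$, $f$, and the family $(\P_\theta)$. The shape of $f$ is cheap to learn because the DM needs only its slope at the operating point, and any vanishing error in that slope will do.

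\section{Concluding Remarks}\label{sec:end}

When wear is driven by usage and the clairvoyant's rate is regular, condition-based production reduces to predicting remaining life with small relative error. For light-tailed L\'evy deterioration, this reduction shows that an unknown exponential-family parameter doubles the unavoidable loss to leading order. Under Assumption~\ref{as:3}, ignorance of the entire production-deterioration relation adds nothing further to that order.

Several cases lie outside our results. We do not treat operating points at a kink of $R$, such as the capacity limit, or deterioration that continues during idle time. Large failure costs are covered only as described in Remark~\ref{rem:cost}. The model-free policy also presumes that a steady rate is optimal, and the cost of learning whether this is so remains open.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
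\item Besbes O, Zeevi A (2009) Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. \emph{Oper. Res.} 57(6).
\item Chen Q, Jasin S, Duenyas I (2021) Joint learning and optimization of multi-product pricing with finite resource capacity and unknown demand parameters. \emph{Oper. Res.} 69(2).
\item Drent C, Drent M, Arts J (2024) Condition-based production for stochastically deteriorating systems: Optimal policies and learning. \emph{Manufacturing Service Oper. Management} 26(3). arXiv:2308.07507.
\item Efron B, Johnstone IM (1990) Fisher's information in terms of the hazard rate. \emph{Ann. Statist.} 18(1).
\item Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. \emph{Management Sci.} 40(8).
\item Jasin S (2014) Reoptimization and self-adjusting price control for network revenue management. \emph{Oper. Res.} 62(5).
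\item Kamariotis A, Tatsis K, Chatzi E, Goebel K, Straub D (2024) A metric for assessing and optimizing data-driven prognostic algorithms for predictive maintenance. \emph{Reliability Engrg. System Safety} 242.
\item Lai TL, Robbins H (1979) Adaptive design and stochastic approximation. \emph{Ann. Statist.} 7(6).
\item Loury GC (1978) The optimal exploitation of an unknown reserve. \emph{Rev. Econom. Stud.} 45(3).
\item Moradi P, Arts J, Drent M, Drent C (2026) Risk or replace: Efficient asymptotics for data-driven maintenance. arXiv:2606.14706.
\item Rio E (2009) Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22(1).
\item Rissanen J (1984) Universal coding, information, prediction, and estimation. \emph{IEEE Trans. Inform. Theory} 30(4).
\item Robbins H, Monro S (1951) A stochastic approximation method. \emph{Ann. Math. Statist.} 22(3).
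\item Saxena A, Celaya J, Saha B, Saha S, Goebel K (2010) Metrics for offline evaluation of prognostic performance. \emph{Internat. J. Prognostics Health Management} 1(1).
\item Sun Q, Chen P, Wang X, Ye ZS (2023) Robust condition-based production and maintenance planning for degradation management. \emph{Production Oper. Management} 32(12).
\item uit het Broek MAJ, Teunter RH, de Jonge B, Veldman J, Van Foreest ND (2020) Condition-based production planning: Adjusting production rates to balance output and failure risk. \emph{Manufacturing Service Oper. Management} 22(4).
\item Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. \emph{Management Sci.} 67(3).
\item Wang Y, Wang H (2022) Constant regret resolving heuristics for price-based revenue management. \emph{Oper. Res.} 70(6). arXiv:2009.02861.
\item Wang Z, Deng S, Ye Y (2014) Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. \emph{Oper. Res.} 62(2).
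\end{list}}

\appendix
\section{Proofs of Statements}\label{app}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{A Pathwise Identity}

Fix a path and a policy. For $a<L$ put $x_a=Uv_a$ and $X_a=Ut_a/(L-a)$, so that $X_0=1$. Let $\Phi\ge0$ be convex on $[0,\infty)$, with $\Phi(1)=0$ and $\Phi'(\infty)=\lim_{x\to\infty}\Phi(x)/x<\infty$. Define
\[
\D(\Phi)=\int_0^L\Phi(x_a)\,da+\Phi'(\infty)\,Ut_L .
\]
This functional is linear in $\Phi$, and $\Phi_1\le\Phi_2$ implies $\D(\Phi_1)\le\D(\Phi_2)$. For differentiable $\Phi$, let $B_\Phi(x,X)=\Phi(x)-\Phi(X)-\Phi'(X)(x-X)\ge0$.

\begin{lemma}\label{lem:id}
If $\Phi$ is also continuously differentiable, then $\D(\Phi)=\int_0^LB_\Phi(x_a,X_a)\,da$, and $(L-a)\Phi(X_a)\le\D(\Phi)$ for all $a<L$.
\end{lemma}

\begin{proof}
We have $\dot X_a=(X_a-x_a)/(L-a)$ almost everywhere. Hence $(L-a)\Phi(X_a)$ is locally absolutely continuous, with derivative $B_\Phi(x_a,X_a)-\Phi(x_a)$. It tends to $\Phi'(\infty)Ut_L$ as $a\uparrow L$. Integration gives
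\[
(L-a)\Phi(X_a)+\int_a^LB_\Phi(x_{a'},X_{a'})\,da'=\int_a^L\Phi(x_{a'})\,da'+\Phi'(\infty)Ut_L .
\]
Taking $a=0$ proves the identity. The inequality follows because $B_\Phi$ and $\Phi$ are nonnegative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}

It suffices to prove the bounds with factors $1\pm O(\eta)$ for small $\eta$. The function $\phi$ is concave, its slopes lie in $[0,R(\bar u)]$, and $\phi(v)/v\to0$ as $v\to\infty$. Put
\[
\Phi_U(x)=\phi(1/U)+\phi'(1/U)(x-1)/U-\phi(x/U).
\]
Since $\int_0^Lv_a\,da=T-t_L$ and $\Phi_U'(\infty)=\phi'(1/U)/U$, we have $\Ls=\D(\Phi_U)$. Also $\Phi_U''(1)=2\kappa(U)$ and $\Phi_U(x)\le R(\bar u)|x-1|/U$.

Choose $\delta\le1/8$ so small that, for all $U\in I$:
\begin{itemize}
\item $|\Phi_U''(x)/(2\kappa(U))-1|\le\eta$ for $|x-1|\le4\delta$;
\item $[1-4\delta,1+4\delta]$ lies in the interior of $Q=[U/\bar u,U/\ul]$;
\item $(1-\eta)z^2\le X^2(\exp(-z)-1)^2\le(1+\eta)z^2$ for $|X-1|\le6\delta$ and $|z|\le\delta$.
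\end{itemize}
Define $H_h$ by $H_h(1)=H_h'(1)=0$ and $H_h''(x)=2\cdot\mathbf 1\{|x-1|<h\}$. Let $H=H_{4\delta}$ and $G=H_{4\delta}-H_{2\delta}$. Lemma~\ref{lem:id} applies to both, and $G(x)\ge\delta|x-1|$ for $|x-1|\ge4\delta$. Convexity and the bounds on $\Phi_U$ give a constant $C_1$ with
\[
(1-\eta)\kappa(U)H\le\Phi_U\le(1+\eta)\kappa(U)H+C_1G.
\]
Therefore
\begin{equation}\label{eq:sand}
(1-\eta)\kappa(U)\D(H)\le\Ls\le(1+\eta)\kappa(U)\D(H)+C_1\D(G).
\end{equation}
Let $\mathscr B=\{a<L:|X_a-1|>\delta\}$. For $a\in\mathscr B$, Lemma~\ref{lem:id} gives $(L-a)\delta^2\le\D(H)$. The Lebesgue measure of $\mathscr B$ thus satisfies
\begin{equation}\label{eq:bad}
|\mathscr B|\le\D(H)/\delta^2 .
\end{equation}
Let $\epsilon\le\delta/2$. Then $|X_a\exp(-z)-1|\le2\delta$ whenever $a\notin\mathscr B$ and $|z|\le\epsilon$.

\emph{Part (i).} For $a\notin\mathscr B$, the implied forecast satisfies $x_a=X_a\exp(-e_a)$. Put $z=\Pi_{[-\epsilon,\epsilon]}(e_a)$. Since $B_H(x,X)$ increases as $x$ moves away from $X$,
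\[
B_H(x_a,X_a)\ge X_a^2(\exp(-z)-1)^2\ge(1-\eta)\min\{e_a^2,\epsilon^2\}.
\]
Lemma~\ref{lem:id} and \eqref{eq:bad} now give $S_\epsilon\le\big((1-\eta)^{-1}+\epsilon^2/\delta^2\big)\D(H)$. For $\epsilon^2\le\eta\delta^2$, the claim follows from \eqref{eq:sand}.

\emph{Part (ii).} Let $\Phi\in\{H,G\}$. Then $B_\Phi(x,X)$ is the integral of $|x-y|\Phi''(y)$ over all $y$ between $x$ and $X$. Here $0\le\Phi''\le2$, and $\Phi''$ vanishes outside $[1-4\delta,1+4\delta]$.

If $t_a=0$, then $x_a=X_a=0$ and $B_\Phi=0$. Otherwise $x_a=\Pi_Q(X_a\exp(-e_a))$. For $y$ in the interior of $Q$, this projection keeps a point on the same side of $y$ and does not move it further from $y$. Hence
\[
B_\Phi(x_a,X_a)\le B_\Phi(X_a\exp(-e_a),X_a)\qquad\text{and}\qquad B_\Phi(x_a,X_a)\le2\bar u/\ul ,
\]
where the second bound uses $x_a\in Q$ and $\int\Phi''\le2$.

Suppose that $|e_a|\le\epsilon$. The first bound vanishes unless $|X_a-1|\le6\delta$, and is then at most $(1+\eta)e_a^2$. For $\Phi=G$ it also vanishes unless $a\in\mathscr B$. Using the second bound where $|e_a|>\epsilon$, we obtain from Lemma~\ref{lem:id} and \eqref{eq:bad} that
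\[
\D(H)\le(1+\eta)S_\epsilon+CM_\epsilon,\qquad
\D(G)\le2\epsilon^2\delta^{-2}\D(H)+CM_\epsilon .
\]
If $2C_1\epsilon^2\delta^{-2}\le\eta\min_I\kappa$, the claim follows from \eqref{eq:sand}.\qed

\subsection{Proof of Theorem~\ref{thm:opt}}

\emph{Part (i).} Apply Theorem~\ref{thm:path} with $\eta=1/2$ and $\epsilon=\epsilon_0$, and note that $\epsilon^2S\le S_\epsilon\le S\le L$ and $M_\epsilon\le S/\epsilon^2$. This gives $\Ls^*\ge c(S^*-\omega)$ with $c\le1$. It also gives $\E\Ls\le C(\E S(m)+\omega)$ for pacing on any $m$.

It remains to show that the median has expected score at most $6S^*$. (A progressive version of it is obtained from right-continuous versions of $\P(L\le q\mid\G_a)$ for rational $q$.) Let $Z$ have median $z_0$. For any $z$, we have $|Z-z|\ge|z_0-z|$ with probability at least $1/2$. Thus $\min\{(z_0-z)^2,1\}\le2\E\min\{(Z-z)^2,1\}$. The triangle inequality then gives
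\[
\E\min\{(Z-z_0)^2,1\}\le6\,\E\min\{(Z-z)^2,1\}.
\]
Apply this to $Z=\log(L-a)$ given $\G_a$ on $\{a<L\}$, and integrate over $a$.

\emph{Part (ii).} Let $\bar\kappa=\kappa\circ\Pi_I$ and $\Sigma=\E[\bar\kappa(U)S(m)]$. Then $\Sigma$ has the order of $S^*$, and it differs from $\E[\kappa(U)S(m);U\in I]$ by $O(\omega)$. Theorem~\ref{thm:path}(ii) gives $\E\Ls^m\le(1+\eta)\Sigma+o(S^*)$.

For the lower bound, take any policy, with implied forecast $m'$. Let $m''_a$ be the projection of $m'_a$ onto $[m_a\exp(-\epsilon/2),m_a\exp(\epsilon/2)]$. Write $e$, $e'$, and $e''$ for the errors of the three forecasts, and put $w_a=\bar\kappa((a+m_a)/T)$.

If $|e_a|\le\epsilon/2$, this interval contains $L-a$, so $|e_a''|\le\min\{|e_a'|,\epsilon\}$. For small $\epsilon$ we then also have $|w_a/\bar\kappa(U)-1|\le\eta$. The remaining values of $a$ have expected measure $o(S^*)$. Theorem~\ref{thm:path}(i) therefore gives, uniformly over policies,
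\[
\E\Ls\ge\frac{1-\eta}{1+\eta}\,\E\int_0^Lw_a\min\{(e_a'')^2,1\}\,da-o(S^*).
\]
For $y>0$, the process that equals $m''_a$ where $w_a>y$ and $m_a$ elsewhere is a forecast. Its expected score is at least $S^*$, so
\[
\E\int_0^L\mathbf 1\{w_a>y\}\big(\min\{(e_a'')^2,1\}-\min\{e_a^2,1\}\big)\,da\ge S^*-\E S(m).
\]
Integrating over $y\in(0,\max_I\kappa)$ lets us replace $e''$ by $e$ at a cost of $o(S^*)$. Hence $\E\Ls\ge(1-\eta)^2(1+\eta)^{-1}\Sigma-o(S^*)$. Now let $\eta\downarrow0$.\qed

\subsection{Estimates for L\'evy Deterioration}

Let $\tau_k=\inf\{a:Y_a\ge k\}$, $k_a=\xi-Y_a$, and $a_0=\xi/(2\mu)$. Put $Z_k=\log(\mu\tau_k/k)$ and $Z'_a=\log(Y_a^+/(\mu a))$. The following estimates are standard.

\begin{lemma}\label{lem:levy}
Under Assumptions~\ref{as:1} and~\ref{as:2}:
\begin{enumerate}[label=(\alph*)]
\item $\P(\sup_{a'\le a}|Y_{a'}-\mu a'|\ge y)\le2e^{-c\min\{y,y^2/a\}}$ and $\P(|\mu\tau_k-k|>y)\le4e^{-c\min\{y,y^2/k\}}$.
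\item As $k,a\to\infty$, we have $\sqrt kZ_k\Rightarrow\mathcal N(0,\sigma^2/\mu)$ and $\sqrt aZ'_a\Rightarrow\mathcal N(0,\sigma^2/\mu^2)$. Moreover, $k\E\min\{Z_k^2,1\}$ and $a\E\min\{Z_a'^2,1\}$ converge to these variances.
\item $\E\int_0^L(1+k_a)^{-2}da$ and $\E\int_0^{L\wedge a_0}(1+k_a)^{-1}da$ are $O(1)$, and $\E\int_0^L(1+k_a)^{-1}da=\mu^{-1}\log T+O(1)$.
\item If $u^*$ is regular, then $\E[TR(U)]=TR(\xi/(\mu T))+O(1)$.
\end{enumerate}
Under $\P_\theta$, the constants in (a) and (c) are uniform on compact subsets of $\Theta$.
\end{lemma}

\begin{proof}
(a) The first bound is Doob's inequality for the exponential martingales of $Y$. The second follows by applying the first at $a=(k+y)/\mu$ and at $a=k/\mu$.

(b) The central limit theorem holds for $Y_a$. It also holds for $\sup_{a'\le a}Y_{a'}$, because the difference has the law of $-\inf_{a'\le a}Y_{a'}$ and is tight. Inversion gives the limit for $\tau_k$. The moments converge by (a) and the bound $\min\{|\log x|,1\}\le2|x-1|$.

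(c) By the strong Markov property and (a), $Y$ spends expected time at most $\int_0^\infty\P(|Y_a|\le1)\,da<\infty$ in any interval of length one. This gives the first bound. The second expectation is at most $a_0\big(4/\xi+\P(\sup_{a\le a_0}Y_a>3\xi/4)\big)=O(1)$.

For the third, take $\psi\in C^2(\mathbb R)$ with $\psi(k)=\log(1+k)$ for $k\ge0$, and $\psi$ constant for $k\le-1$. At $k>0$, the generator of $(k_a)$ applied to $\psi$ equals $-\mu/(1+k)+O((1+k)^{-2})$. This follows from Taylor's formula for jumps of $Y$ of size at most $k/2$, and from the exponential tail of the L\'evy measure for larger jumps. Since $\psi(k_L)$ is bounded, Dynkin's formula and the first bound give the claim.

(d) By the compensation formula and (c), the mean overshoot $\E[Y_L-\xi]$ is at most $C\,\E\int_0^L(1+k_a)^{-2}da=O(1)$. Wald's identity gives $\E L=\xi/\mu+O(1)$, and (a) gives $\E(L-\xi/\mu)^2=O(T)$. Now expand $R$ to first order at $\xi/(\mu T)$. The remainder is bounded by a constant times the squared deviation.
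\end{proof}

We also use an elementary fact. Let $\Upsilon(w,M)=\E\min\{Z^2,M\}$ for $Z\sim\mathcal N(0,w)$. It increases in $w$ and tends to $w$ as $M\to\infty$. If $P_n\Rightarrow\mathcal N(0,w)$, then
\begin{equation}\label{eq:normal}
\inf_z\int\min\{(x-z)^2,M\}\,P_n(dx)\to\Upsilon(w,M).
\end{equation}
Indeed, the integrands are uniformly bounded and uniformly Lipschitz, and $z=0$ is optimal for a symmetric unimodal law.

\subsection{Proof of Theorem~\ref{thm:two}}

When $u^*$ is regular, we apply Theorem~\ref{thm:path} with an arbitrarily short interval $I$ that has $u^*$ in its interior. By Lemma~\ref{lem:levy}(a), $\omega\to0$. It therefore suffices to estimate $\E S_\epsilon$ and $\E M_\epsilon$ for fixed $\epsilon$. On $\{a<L\}$ put $\tilde Z_a=\log(\mu(L-a)/k_a)$. Given $\G_a$, it has the law of $Z_k$ with $k=k_a$.

\emph{Upper bound in (i).} Here $e_a=-\tilde Z_a$. By Lemma~\ref{lem:levy}(b), for each $\eta>0$ and all $k>0$,
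\[
\E\min\{Z_k^2,1\}\le\frac{\sigma^2/\mu+\eta}{1+k}+\frac{C_\eta}{(1+k)^2}.
\]
Lemma~\ref{lem:levy}(c) gives $\E S\le(\sigma^2/\mu^2+o(1))\log T$, of which $a\le a_0$ contributes $O(1)$. Since $\P(|Z_k|>\epsilon)\le Ce^{-ck}$, it also gives $\E M_\epsilon=O(1)$. Theorem~\ref{thm:path}(ii) yields the bound.

\emph{Part (ii).} Here $e_a=-\tilde Z_a-Z'_a$. By Lemma~\ref{lem:levy}(a) and (b),
\begin{align*}
\int_0^{a_0}\E\min\{Z_a'^2,1\}\,da&=(\sigma^2/\mu^2+o(1))\log T,\\
\E\int_{L\wedge a_0}^L\min\{Z_a'^2,1\}\,da&\le\int_{a_0}^{4a_0}\frac Ca\,da+\E(L-4a_0)^+=O(1).
\end{align*}
On each of the ranges $a\le a_0$ and $a>a_0$, one error term thus contributes at most $(\sigma^2/\mu^2+o(1))\log T$ and the other contributes $O(1)$. Minkowski's inequality on each range gives $\E S\le(2\sigma^2/\mu^2+o(1))\log T$. Since $\P(|Z'_a|>\epsilon/2)\le Ce^{-ca}$, we again have $\E M_\epsilon=O(1)$. This settles the regular case.

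If $u^*>\bar u$, choose $\epsilon$ with $\bar u\exp(\epsilon)<u^*$. Outside an event of exponentially small probability, $U\ge\bar u\exp(\epsilon)$. The system then survives, and $L-a\ge Ut_a$ throughout. Pacing uses $\bar u$ whenever $|e_a|\le\epsilon$, so $\Ls\le R(\bar u)M_\epsilon/\ul$.

\emph{Lower bound in (i).} By \eqref{eq:normal} and Lemma~\ref{lem:levy}(b), for each $\eta>0$ and all $k>0$,
\[
\inf_z\E\min\{(Z_k-z)^2,\epsilon^2\}\ge\frac{\sigma^2/\mu-\eta}{1+k}-\frac{C_{\eta,\epsilon}}{(1+k)^2}.
\]
Condition on $\G_a$ and use Lemma~\ref{lem:levy}(c). Uniformly over forecasts,
\begin{equation}\label{eq:late}
\E\int_{L\wedge a_0}^L\min\{e_a^2,\epsilon^2\}\,da\ge(\sigma^2/\mu^2-o(1))\log T .
\end{equation}
Theorem~\ref{thm:path}(i) completes the proof of (i).

\emph{Part (iii).} First let $\pi$ be supported on a compact interval $\Theta_1$ of regular parameters. Write $\E_\pi$ for the mixture expectation and put $w_0=\min_{\Theta_1}\sigma_\theta^2/\mu_\theta^2$. We claim that for every $M$, every sequence of forecasts, and every sequence $a=a_T\in[\log T,T/\log T]$,
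\begin{equation}\label{eq:early}
\liminf_{T\to\infty}\E_\pi\big[\min\{ae_a^2,M\};\,a<L\big]\ge\Upsilon(w_0,M).
\end{equation}
The integrand is bounded by $M$. By approximation in $L^1$, we may therefore assume that $\pi$ is continuous and positive on $\Theta_1$.

Put $h(\theta)=\log(\xi/\mu_\theta-a)$. We have $a/T\to0$, and $L-\xi/\mu_\theta$ is of order $\sqrt T$ in probability. Hence $\P_\pi(a<L)\to1$, and $\sqrt a\,(\log(L-a)-h(\theta))\to0$ in probability. We may thus replace $e_a$ by $\log m_a-h(\theta)$ and drop the restriction $a<L$.

The posterior density given $\G_a$ is proportional to $\pi(\theta)\exp(\theta Y_a-a\Psi(\theta))$. Suppose that the data come from an interior point $\theta_0$ of $\Theta_1$. Almost surely, the solution $\hat\theta$ of $\Psi'(\hat\theta)=Y_a/a$ eventually exists and tends to $\theta_0$. The posterior density of $z=\sqrt a(\theta-\hat\theta)$ is proportional to
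\[
\pi(\hat\theta+z/\sqrt a)\exp\big(-\Psi''(\tilde\theta)z^2/2\big),
\]
where $\tilde\theta$ lies between $\hat\theta$ and $\theta$. By dominated convergence this law tends to $\mathcal N(0,1/\sigma_{\theta_0}^2)$.

Moreover, $h'(\theta)\to-\sigma_\theta^2/\mu_\theta$ uniformly on $\Theta_1$. The posterior law of $\sqrt a\,(h(\theta)-h(\hat\theta))$ therefore tends to $\mathcal N(0,\sigma_{\theta_0}^2/\mu_{\theta_0}^2)$. Since $m_a$ is $\G_a$-measurable, \eqref{eq:normal} and Fatou's lemma prove \eqref{eq:early}.

As the sequence $a_T$ was arbitrary, \eqref{eq:early} holds uniformly in $a$. Divide by $a$, integrate, and let $M\to\infty$. The range $[\log T,T/\log T]$ then contributes at least $(w_0-o(1))\log T$ to $\E_\pi S_\epsilon$. By \eqref{eq:late} and Fatou's lemma, so does the disjoint range $a>\xi/(2\mu_\theta)$. Apply Theorem~\ref{thm:path}(i) with $I$ slightly larger than $\{b_0/\mu_\theta:\theta\in\Theta_1\}$. This yields
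\[
\liminf_{T\to\infty}\E_\pi[\Ls]/\log T\ge2w_0\min_{\Theta_1}\kappa(b_0/\mu_\theta).
\]

For general $\pi$, apply this bound to the conditional priors on finitely many nonoverlapping compact intervals of regular parameters, and use $\Ls\ge0$ elsewhere. The regular parameters form an open set on which $\kappa(b_0/\mu_\theta)$ and $\sigma_\theta^2/\mu_\theta^2$ are continuous. Refining the intervals and exhausting this set gives the first assertion.

Suppose that the second assertion fails. Then there are $\eta>0$, $T_0$, and a set of positive measure on which $\E_\theta\Ls\le(2K_\theta-\eta)\log T$ for all $T\ge T_0$. We may take this set inside a compact set of regular parameters. The uniform density on it contradicts the first assertion.\qed

\subsection{Proof of Corollary~\ref{cor:bayes}}

Choose the floor below all rates $b_0/\mu_\theta$ for $\theta$ in the supporting interval. By the uniformity in Lemma~\ref{lem:levy}, both pacing policies in Theorem~\ref{thm:two} have $\E_\theta\Ls\le C\log T$ on this interval. Parts (i) and (ii) may therefore be integrated against $\pi$. Together with (iii), this proves the first claim.

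In the Poisson case, $R(u)=u^\alpha$ on $[0,\bar u]$ and $\mu=\sigma^2=\lambda=b_0/u^*$. Hence $K=\alpha(1-\alpha)R(u^*)/(2b_0)$. The Oracle's expected revenue is $(1+o(1))T\,\E_\pi R(u^*)$, and $b_0T\sim\xi$.\qed

\subsection{Proof of Theorem~\ref{thm:free}}

Throughout, $T$ is large, and constants may depend on $r$, $f$, $Y$, and $b_0$. We let the policy run on after a failure, along the same path $Y$, and charge for this in Step~1. Put $g=\mu f$ and $u_T=b/\mu$. Let $s_T\to s^*$ solve $g(s_T)=b$. Since $g$ is bounded and nondecreasing, and $g'>0$ near $s^*$,
\begin{equation}\label{eq:slope}
c\le\frac{g(s)-b}{s-s_T}\le C\qquad\text{for all }s\in\mathscr S\setminus\{s_T\}.
\end{equation}
Given the past, the noise $\zeta_j=W_j-g(s_j)$ has mean zero and variance $\sigma^2f(s_j)$. Its conditional $L^p$ norm is at most $Cp$, by Lemma~\ref{lem:levy}(a). We use the following inequality (Rio 2009, Proposition~2.1): for $p\ge2$ and $X,\zeta\in L^p$ with $\E[\zeta\mid X]=0$,
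\begin{equation}\label{eq:rio}
\|X+\zeta\|_p^2\le\|X\|_p^2+(p-1)\|\zeta\|_p^2 .
\end{equation}
For $p=\log T$, a random variable exceeds $\exp(4)$ times its $L^p$ norm with probability at most $T^{-4}$. Hence, for a suitable $C_2$ and under any rule for choosing rates, the event
\[
\mathscr C=\Big\{|\zeta_j|\le C_2\log T\text{ and }\Big|\sum_{i\le j}\zeta_i\Big|\le\Gamma\sqrt j\text{ for all }j\le T\Big\}
\]
has probability $1-O(T^{-3})$.

\medskip\noindent\textbf{Step 1: Accounting.}
Let $d(s)=R(u_T)+R'(u_T)(f(s)-u_T)-r(s)$. By Assumption~\ref{as:3}, $0\le d(s)\le C(s-s_T)^2$ on $\mathscr S$. As $s\to s^*$ and $T\to\infty$,
\begin{equation}\label{eq:d}
d(s)=(1+o(1))\,\frac{|R''(u^*)|}{2\mu^2}\,g'(s^*)^2(s-s_T)^2 .
\end{equation}
Summing over periods gives
\[
TR(u_T)-\E\sum_jr(s_j)=\E\sum_jd(s_j)-R'(u_T)\,\E[y_T]/\mu .
\]
Say that a \emph{violation} occurs with $\ell$ periods to go if $|y_{T-\ell}|>b\ell/2$. Let $F$ be the largest such $\ell$, or $0$ if there is none. Then $F<T$ and
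\[
|y_T|\le b(F+1)/2+|W_{T-F}-b|+\sum_{\ell<F}|W_{T-\ell}-b| .
\]
The middle term is at most $F+\sum_\ell(|W_{T-\ell}-b|-\ell)^+$, and this series has bounded mean. The last term has mean at most $C\,\E F$, because $\{F>\ell\}$ is known before period $T-\ell$. Thus $\E|y_T|\le C(1+\E F)$.

A failure in a period that starts with $\ell>F$ periods to go requires deterioration to rise by at least $b\ell/2$ within that period. This has probability at most $Ce^{-c\ell}$. The revenue counted after a failure therefore has mean at most $C(1+\E F)$. With Lemma~\ref{lem:levy}(d), we obtain a constant $C_0$ such that
\[
\E\Ls\le\E\Big[\sum_jd(s_j)+C_0F\Big]+O(1).
\]
We call the quantity in brackets the \emph{cost}. It never exceeds $CT$. The cost of a group of periods is defined in the same way, counting only violations at the ends of those periods. The total cost is at most the sum of the costs of the groups in any partition.

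\medskip\noindent\textbf{Step 2: The pilot.}
Let $N\in\{N_1,N_2\}$. Call a pilot \emph{accurate} if $|\hat g_i-g(i\bar s/N)|\le N^{-2}$ for all $i$. By Lemma~\ref{lem:levy}(a), it is inaccurate with probability at most $2Ne^{-cN}$.

After an accurate pilot, \eqref{eq:slope} places $s_T$ within $CN^{-2}$ of $[(i-1)\bar s/N,\,i\bar s/N]$. The estimated difference quotient is within $C/N$ of $g'$ on all of $J$. Hence $J$ has length $3\bar s/N$, it contains every point within $\bar s/(2N)$ of $s_T$, and
\[
1\le g'/\beta\le1+2N^{-1/2}\le2\quad\text{on }J.
\]

\medskip\noindent\textbf{Step 3: Search and landing after an accurate pilot.}
Consider the procedure without monitoring. Condition on an accurate pilot that ends with excess $y^\circ$ and $T'\ge4$ periods to go. Put
\[
\chi=1+|y^\circ|/\sqrt{T'},\qquad V_p=(p-1)\sup_{s\in J}\|Y_{f(s)}-g(s)\|_p^2 .
\]
Then $V_2=\sigma^2u^*+o(1)$ and $V_2\le V_p\le Cp^3$. Below, $\rho\in[1,2]$ is the predictable factor for which $g(s)-b=\rho\beta(s-s_T)$ at the current rate $s$.

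Let $q_j=\beta(s-s_T)$ for the $j$th rate $s$ of the search. Projection onto $J$ does not increase the distance to $s_T$, so
\[
(j+1)|q_{j+1}|\le|(j+1-\rho)q_j-\zeta|.
\]
By \eqref{eq:rio}, $(j+1)^2\|q_{j+1}\|_p^2\le j^2\|q_j\|_p^2+V_p$. Also $q_1^2\le V_2$. Let $y^{(i)}$ be the excess after $i$ search periods. Induction, followed by \eqref{eq:rio} and Doob's inequality, gives
\begin{equation}\label{eq:search}
\|q_j\|_p^2\le V_p/j,\qquad\Big\|\max_{i\le j}|y^{(i)}-y^\circ|\Big\|_p\le C\sqrt{V_p\,j}.
\end{equation}
In particular, a violation during the search has probability at most $C\chi^2/T'$.

In the landing stage put $\hat q=\beta(\hat s-s_T)$ and $z_\ell=y/\ell-\hat q$. The rate is then $\Pi_J(s_T-z_\ell/\beta)$. The projection is inactive while $|z_\ell|\le\delta_N:=\beta\bar s/(2N)$. In that case, for $\ell\ge2$,
\[
z_{\ell-1}=\frac{(\ell-\rho)z_\ell+\hat q+\zeta}{\ell-1}.
\]
Let $\ell^\circ$ be the number of periods to go when $|z_\ell|$ first exceeds $\delta_N$, or $0$ if it never does. Freeze $z$ from that point on. The rate satisfies $\beta|s-s_T|=|z_\ell|$ before freezing, and $\beta|s-s_T|\le6\delta_N\le6|z_\ell|$ afterwards.

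Since $0\le\ell-\rho\le\ell-1$, inequality \eqref{eq:rio} gives for the frozen process
\[
\|z_{\ell-1}\|_p\le\Big(\|z_\ell\|_p^2+\frac{V_p}{(\ell-1)^2}\Big)^{1/2}+\frac{\|\hat q\|_p}{\ell-1}.
\]
By \eqref{eq:search}, both $\hat q$ and the initial value of $z$ have $L^p$ norm at most $C(\chi+\sqrt{V_p})/\sqrt{T'}$. Iterating, we obtain
\begin{equation}\label{eq:land}
\|z_\ell\|_p\le\Big(V_p\sum_{i\ge\ell}i^{-2}\Big)^{1/2}+C\,\frac{\chi+\sqrt{V_p}}{\sqrt{T'}}\Big(1+\log\frac{T'}\ell\Big)\le C\,\frac{\chi+\sqrt{V_p}}{\sqrt\ell}.
\end{equation}
With $p=4$ this gives $\P(\ell^\circ\ge\ell)\le C(N\chi)^4/\ell^2$, so $\E\ell^\circ\le C(N\chi)^2$. No violation occurs in this stage before freezing, because then $|y|/\ell\le7\delta_N<b/2$. The periods after freezing, and their violations, cost at most $C\ell^\circ$.

With $p=2$, \eqref{eq:search} and the first bound in \eqref{eq:land} give
\[
\sum_j\E q_j^2\le V_2\log T+C,\qquad \sum_\ell\E z_\ell^2\le\big(\sqrt{V_2\log T}+C\chi\big)^2 .
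\]
Combine these bounds with \eqref{eq:d}, and note that $|R''(u^*)|V_2/(2\mu^2)\to K$. The conditional expected cost of search and landing is at most
\begin{equation}\label{eq:cost}
(2K+o(1))\log T+C\chi\sqrt{\log T}+C(N\chi)^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: The first pilot is accurate.}
The rates of the first pilot are fixed in advance, so its accuracy is an event determined by $Y$. On this event $|y^\circ|\le CN_1^6$, and hence $\chi\le2$. On $\mathscr C$ the pilot has no violation and costs $O(N_1^6)=o(\log T)$. By \eqref{eq:cost}, this event contributes at most $(2K+o(1))\log T$ to the expected cost of the unmonitored procedure.

It remains to show that the monitor rarely interferes. Take $p=\log T$. Outside an event of probability $O(T^{-3})$, the event $\mathscr C$ holds and every variable in \eqref{eq:search} and \eqref{eq:land} is at most $\exp(4)$ times its bound. Then
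\[
|s_j-s_T|\le C\log^2T/\sqrt{n_j}\quad\text{for all }j,
\]
where the bound is trivial for $j\le2N_1^6$. Before freezing we also have $|y_{j-1}|\le C\sqrt{n_j}\log^2T$. Furthermore $\ell^\circ\le CN_1^2\log^3T$. From freezing onward, $\mathscr C$ therefore gives $|y|\le CN_1^2\log^4T<\Gamma$.

Hence no alarm is raised, and the policy coincides with the unmonitored procedure. The exceptional event adds $O(T^{-2})$ to the expected cost.

\medskip\noindent\textbf{Step 5: The first pilot is inaccurate.}
Let $n$ be the number of periods completed before the alarm, with $n=T$ if there is none. We work on $\mathscr C$, where $n\ge2$. The intervals $[s_j-\Gamma n_j^{-1/2},\,s_j+\Gamma n_j^{-1/2}]$ for $j\le n$ intersect pairwise. They therefore have a common point $s^\circ$.

Put $k=\min\{n-1,\lfloor T/2\rfloor\}$. No alarm was raised before period $k+1$, so $|y_k|\le\Gamma\sqrt{k+1}$. Consequently,
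\[
\Big|\sum_{i\le k}(g(s_i)-b)\Big|\le3\Gamma\sqrt k .
\]
If $s^\circ\ge s_T$, then \eqref{eq:slope} gives $g(s_i)-b\ge c(s^\circ-s_T)-C\Gamma/\sqrt i$ for $i\le k$. The other case is symmetric. Summing over $i$ yields $|s^\circ-s_T|\le C\Gamma/\sqrt k$.

For $j\le n$ we have $n_j\le2k$, and hence $|s_j-s_T|\le C\Gamma/\sqrt{n_j}$. We also have $|y_j|\le2\Gamma\sqrt{T-j+1}$, so a violation at such a time requires $T-j\le C\Gamma^2$. The first $n$ periods thus cost at most $C\Gamma^2\log T$.

If $T-n\le\Gamma^8$, the remaining periods cost at most $C\Gamma^8$. Otherwise the second pilot is completed, since it lasts at most $\Gamma^3$ periods. It moves the excess by at most $\Gamma^4$. It therefore has no violation, costs at most $C\Gamma^3$, and ends with $\chi\le C\Gamma$. It is inaccurate with probability $O(T^{-3})$. So far we have used $\mathscr C$ only up to the end of this pilot. Hence \eqref{eq:cost} applies when this pilot is accurate, and bounds the conditional expected remaining cost by $C\Gamma^3$.

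An inaccurate first pilot thus contributes at most $C\Gamma^8N_1e^{-cN_1}+O(T^{-2})=o(1)$ to the expected cost. Together with Steps 1 and 4, this proves the bound on $\E\Ls$. The bound on the regret follows from Theorem~\ref{thm:two}(i).\qed

\end{document}
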